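# Convex Optimization on Nested Subspaces: Minimax Rates without Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Shi showed that stochastic gradient descent on growing spaces of spherical polynomials profits from all the smoothness of a regression function. They proposed the same truncation for general convex objectives on a Hilbert space and left its convergence open. We determine how much regularity of the minimizer can help in this general problem. Suppose that the minimizer lies within $\mathcal O(N^{-\beta})$ of the $N$-dimensional space of a nested family. Then the minimax error after $n$ gradient evaluations has order $n^{-\beta-1/2}$ for Lipschitz objectives and $n^{-2\beta-2}$ for smooth objectives. These rates hold for every $\beta>0$, need no strong convexity, and contain no logarithmic factors. The closest earlier results cover only $\beta\le1/2$. For Lipschitz objectives with stochastic gradients satisfying a Bernstein condition, we find the minimax error at every noise level. All lower bounds hold for randomized algorithms. The upper bounds extend to every convex set whose entropy numbers are $\mathcal O(m^{-\beta})$ with $\beta\neq1/2$.

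## 1 Introduction

Many problems in statistics and numerical analysis ask for the minimizer of a convex functional on a function space. The minimizer is usually smoother than a typical element of that space, so it is well approximated by polynomials, splines or wavelets of moderate dimension.

In this paper, $\mathcal H$ is a real separable Hilbert space with nested subspaces $\mathcal H_N$ of dimension $N$ and orthogonal projections $P_N$. We minimize a convex function $F$ whose minimizer $x^*$ satisfies

$$\|x^*-P_Nx^*\|\le R\,(N+1)^{-\beta},\qquad N=0,1,2,\dots \tag{1.1}$$

The function is accessed through exact or stochastic gradients. For a Sobolev function of order $\tau$ on a $D$-dimensional sphere or cube, (1.1) holds in $L^2$ with $\beta=\tau/D$.

### 1.1 Motivations

A method *saturates* if its rate stops improving once the regularity passes a threshold. For least-squares regression on spheres, Bai and Shi [1] avoided saturation by projecting stochastic gradients onto growing polynomial spaces. They then proposed truncated SGD (T-SGD),

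$$x_t=x_{t-1}-\gamma_tP_{N_t}g_{x_{t-1}},\qquad x_0=0, \tag{1.2}$$

for an arbitrary convex $F$, where $g_x$ is an unbiased gradient. They did not analyze it. Their proposal raises a basic question: does regularity keep improving the rate for general convex objectives, and by how much?

With exact gradients, classical theory gives two partial answers [15, 16]. Gradient methods have error of order $n^{-1/2}$ for Lipschitz objectives and $n^{-2}$ for smooth ones, whatever the value of $\beta$. Cutting-plane methods can solve the problem on a space of dimension about $n/\log n$, but they make no progress outside that space.

Recent work improves the dimension-free rates on small feasible sets [6, 13]. For Sobolev balls, the result of [6] concerns $\beta\le1/2$, a range in which the Lipschitz rate cannot pass $n^{-1}$.

### 1.2 Contribution and Organization of the Paper

We show that the two classical gains multiply, and that their product is optimal.

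| Objective | Gradient methods | Cutting planes (up to logarithms) | Minimax error |
|---|---|---|---|
| Lipschitz | $n^{-1/2}$ | $n^{-\beta}$ | $n^{-\beta-1/2}$ |
| Smooth | $n^{-2}$ | $n^{-2\beta}$ | $n^{-2\beta-2}$ |

We also treat all intermediate Hölder classes. In the Lipschitz case we determine the whole transition from exact gradients to noisy ones. The recursion (1.2) itself saturates (Remark 1), but the projected gradients that it uses suffice to attain the optimal rates.

Our algorithms maintain a log-concave distribution on a truncated space and query near its mean. The usual analysis of the center-of-gravity method needs a set of nearly optimal points with large volume. Ours needs only a distribution around $x^*$ with small variance in each single direction. Its typical points may be far from $x^*$ in norm and far from optimal. This weaker requirement gains the additional factor $n^{-1/2}$.

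Section 2 introduces the regularity classes and the algorithms. Section 3 states the main results, and Section 4 compares them with earlier work. The proofs are in the appendices.

## 2 Notations, Theoretical Background and Algorithms

Fix an orthonormal basis $\{e_j\}_{j\ge1}$ with $\mathcal H_N=\operatorname{span}\{e_1,\dots,e_N\}$, and write $x[j]=\langle x,e_j\rangle$. The feasible set $\mathcal W\subset\mathcal H$ is closed and convex, and may be all of $\mathcal H$. The metric projection onto a closed convex set $Q$ is $\Pi_Q$. The Kullback–Leibler divergence is $\mathrm{KL}$.

### 2.1 Regular Sets

The following definition isolates the property of (1.1) that we use.

**Definition 1.** A compact set $\mathcal K\subset\mathcal H$ is *$(k,\delta)$-localizable* if, for every $M$, there is a log-concave probability density $\pi$ on $\mathcal H_M$, called the prior, with the following property. For every $x\in\mathcal K$, some probability measure $\rho$ on $\mathcal H_M$ satisfies

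$$\int v\,d\rho(v)=P_Mx,\qquad \operatorname{Cov}(\rho)\preceq\delta^2I,\qquad \mathrm{KL}(\rho\|\pi)\le k .$$

The set is *regular of order $\beta>0$*, with constants $R>0$ and $\Lambda\ge1$, if it lies in the ball $\{\|x\|\le R\}$ and is $(\Lambda m,Rm^{-\beta-1/2})$-localizable for every integer $m\ge1$.

By compactness, $b_M:=\sup_{x\in\mathcal K}\|x-P_Mx\|$ tends to zero.

**Proposition 1.** *The following sets are regular of order $\beta$.*

*(a) The set $\mathcal K_\beta(R)$ of all vectors satisfying (1.1), for any $\beta>0$. Here $\Lambda=2\beta+1$.*

*(b) The ball $\{x\in\mathcal H_D:\sum_j|x[j]|^q\le R^q\}$, for any $D$ and $1\le q<2$. Here $\beta=1/q-1/2$ and $\Lambda=2$.*

*(c) Any closed convex set $\mathcal K\subset\{\|x\|\le R\}$ that, for every $m\ge1$, is covered by at most $e^m$ balls of radius $Rm^{-\beta}$ centered in $\mathcal K$. Here $\beta\ne1/2$, and $\Lambda$ depends only on $\beta$.*

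In case (a), the prior is the centered Gaussian whose $j$-th coordinate has standard deviation $R\min\{j,m\}^{-\beta-1/2}$. Case (b) does not depend on how the basis of $\mathcal H_D$ is ordered, and case (c) does not depend on the basis at all.

### 2.2 The Truncated Centroid Method

Let $\operatorname{Hub}(y)=y^2/2$ for $|y|\le1$ and $\operatorname{Hub}(y)=|y|-1/2$ otherwise. Define

$$\psi(y)=y-\operatorname{Hub}(y).$$

This function is concave, nondecreasing and $2$-Lipschitz. It satisfies $\psi(y)\le\min\{y,1/2\}$ and equals $1/2$ on $[1,\infty)$.

Given a prior $\pi_0$ on $\mathcal H_M$ and vectors $h_1,h_2,\ldots\in\mathcal H$, set

$$z_t=\int v\,\pi_{t-1}(v)\,dv,\qquad \pi_t(v)\propto\pi_{t-1}(v)\exp\big(c_0\,\psi(\langle h_t,z_t-v\rangle)\big). \tag{2.1}$$

Here $c_0\in(0,1)$ is the absolute constant of Lemma 3. Every $\pi_t$ is log-concave, and the update depends on $h_t$ only through $P_Mh_t$.

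**Lemma 1.** *For every sequence $h_1,\dots,h_T$ and every probability measure $\rho$ on $\mathcal H_M$ with finite mean,*

$$\sum_{t=1}^T\int\psi(\langle h_t,z_t-v\rangle)\,d\rho(v)\le\frac{\mathrm{KL}(\rho\|\pi_0)}{c_0}.$$

The lemma places no restriction on the size of $h_t$. This is what allows rates faster than $n^{-1}$.

**Algorithm 1 (truncated centroid method).** Fix a prior $\pi_0$ and a scale $a>0$. For $t=1,\dots,n$:

1. Compute $z_t$, set $x_t=\Pi_{\mathcal W}z_t$, and obtain a stochastic subgradient $g_t$ at $x_t$.
2. Let $\mathbf n_t=(z_t-x_t)/\|z_t-x_t\|$, with $\mathbf n_t=0$ if $z_t=x_t$. Set $\tilde g_t=g_t+\max\{0,-\langle g_t,\mathbf n_t\rangle\}\,\mathbf n_t$.
3. Apply (2.1) with $h_t=\tilde g_t/a$.

Return $x_J$, where $J$ is uniform on $\{1,\dots,n\}$.

If $\mathcal W=\mathcal H$, then $x_t=z_t\in\mathcal H_M$ and only $P_Mg_t$ is used, as in T-SGD.

### 2.3 The Accelerated Truncated Centroid Method

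Suppose that $\nabla F$ is Hölder continuous with exponent $\nu$ and constant $L$, and that $\mathcal K$ is regular of order $\beta$. Put

$$p=(1+\nu)\beta+\frac{1+3\nu}2,\qquad \delta_m=Rm^{-\beta-1/2},\qquad \ell_m=\frac{L(3\delta_m)^{1+\nu}}{m^{\nu}}=\frac{L(3R)^{1+\nu}}{m^{p}} .$$

**Algorithm 2 (accelerated truncated centroid method).** Let $x$ minimize $\langle\nabla F(\Pi_{\mathcal W}0),v\rangle$ over $v\in\mathcal W$ with $\|v\|\le R$. Then run the stages $m=1,2,4,\dots$.

In stage $m$, choose $M$ with $b_M\le\delta_m$ and restart (2.1) from the prior for $(\Lambda m,\delta_m)$. Repeat the following $T_m=\lfloor(2^{p+1}+4\Lambda/c_0)m\rfloor+1$ times.

1. Let $z$ be the current mean, and query $y=(1-\frac1m)x+\frac1m\Pi_{\mathcal W}z$.
2. Let $Q=\{v\in\mathcal W:F(y)+\langle\nabla F(y),v-y\rangle\le F(x)-2\ell_m\}$. If $Q$ is empty, end the stage. Otherwise set $z^+=\Pi_Qz$.
3. If $\|z-z^+\|\le3\delta_m$, *move*: replace $x$ by $(1-\frac1m)x+\frac1mz^+$.
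4. Otherwise, *cut*: apply (2.1) with $h=\dfrac{z-z^+}{2\delta_m\|z-z^+\|}$.

The output at any time is the current $x$.

## 3 Main Results

Throughout, $F$ is convex on $\mathcal W$. We use one regularity assumption and two alternative assumptions on the oracle.

**Assumption 1.** $F$ has a minimizer $x^*$ over $\mathcal W$ that lies in a set $\mathcal K$, regular of order $\beta$ with constants $R$ and $\Lambda$.

**Assumption 2.** A call at $x\in\mathcal W$ returns a fresh random vector $g_x$ whose mean is a subgradient of $F$ at $x$. For some $G>0$, $B\ge0$ and $\kappa\in[0,1]$,

$$\mathbb E\|g_x\|^2\le G^2,\qquad \operatorname{Var}\langle g_x,x-x^*\rangle\le B\,\langle\mathbb Eg_x,x-x^*\rangle^{\kappa},$$

with the convention $0^0=1$.

**Assumption 3.** A call at $x\in\mathcal W$ returns $F(x)$ and $\nabla F(x)$. For some $\nu\in(0,1]$, we have $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|^\nu$ on $\mathcal W$.

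Assumption 2 is a centered form of the Bernstein condition in [8, 11]. Exact subgradients satisfy it with $B=0$. Bounded least-squares regression satisfies it with $\kappa=1$. On a bounded domain, the second inequality follows from the first with $\kappa=0$ and $B=G^2\operatorname{diam}(\mathcal W)^2$.

An algorithm knows $\mathcal K$, $\mathcal W$ and the constants. It may randomize and choose its queries adaptively. We say that it has *error at most $\varepsilon$* if, on every admissible instance, its output $\hat x\in\mathcal W$ satisfies $F(\hat x)-F(x^*)\le\varepsilon$ with probability at least $3/4$. Below, $C$ denotes a constant depending only on $\beta$ and $\Lambda$.

### 3.1 Optimality Guarantees for Lipschitz Objectives

Define

$$S_n=\Big(\frac{GR}{\sqrt n}\Big)^{\frac1{1+\beta(2-\kappa)}}\Big(\frac Bn\Big)^{\frac\beta{1+\beta(2-\kappa)}},\qquad \Phi_n=\frac{GR}{n^{\beta+1/2}}+\min\Big\{\frac{GR}{\sqrt n},\,S_n\Big\}.$$

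**Theorem 1.** *Under Assumptions 1 and 2, for every $n\ge1$ there is an algorithm with $n$ calls and error at most $C\Phi_n$. If $\mathcal K=\mathcal K_\beta(R)$ and $\mathcal W=\mathcal H$, then no algorithm with $n$ calls has error at most $\Phi_n/C$.*

With exact subgradients, the minimax error therefore has order $GRn^{-\beta-1/2}$. This lower bound persists when exact function values are supplied. In that case, returning the best iterate makes the upper bound deterministic.

The upper bound comes from the next inequality, in which $k$ plays the role of an effective dimension.

**Proposition 2.** *Suppose that Assumption 2 holds and that $x^*$ lies in a $(k,\delta)$-localizable set. Let $\eta=k/(c_0n)\le1/26$ and*

$$\varepsilon=G\delta\sqrt\eta+(B\eta)^{1/(2-\kappa)}+Gb_M .$$

*Then Algorithm 1, with the corresponding prior on $\mathcal H_M$ and $a=4\varepsilon/\eta$, has error at most $104\,\varepsilon$.*

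**Remark 1 (T-SGD saturates).** Run (1.2) with exact subgradients, any levels $N_t\ge1$, and any nonincreasing steps fixed in advance.

- If $\gamma_1\le R/(2G)$, take $F(x)=\frac Gn|x[1]-R|$. The first coordinate never exceeds $R/2$.
- Otherwise take $F(x)=\max\{-Gx[1],\frac G{2n}x[1]\}$, with subgradient $-Ge_1$ at the origin. Then $x_t[1]\ge R/4$ for $1\le t\le n$.

In both cases a minimizer satisfies (1.1) for every $\beta$. Yet the last iterate and the Polyak average have error at least $GR/(16n)$.

**Remark 2 (spherical regression).** Proposition 2 recovers the rate of [1]. Let $Y_j$ be the spherical harmonics and let $\lambda_j\le j^{-2s}$, $s>1/2$, be the eigenvalues of the kernel used there. Suppose that the responses are bounded by $1$ and that the regression function is $f^*=\sum_j\lambda_j^ru_jY_j$, with $r>1/2$ and $\sum_ju_j^2\le R^2$.

Take for $\mathcal H$ the RKHS with eigenvalues $\min\{1,m^{2s}\lambda_j\}$, and let $\mathcal W=\{\|f\|_\infty\le1\}$. The kernel has constant diagonal of size $\mathcal O(m)$. Hence Assumption 2 holds for every input distribution, with $G^2=\mathcal O(m)$, $B=8$ and $\kappa=1$.

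Condition (1.1) holds with $\beta=2sr$ for $N<m$, which is all that the proof of Proposition 1(a) uses. For large $M$, the error is $\mathcal O(m^{1/2-2sr}n^{-1/2}+m/n)$. The choice $m\asymp n^{1/(4sr+1)}$ gives $\mathcal O(n^{-4sr/(4sr+1)})$.

### 3.2 Optimality Guarantees for Smooth Objectives

**Theorem 2.** *Under Assumptions 1 and 3, after any number $n\ge1$ of calls, the output of Algorithm 2 satisfies*

$$F(x)-F(x^*)\le C\,LR^{1+\nu}\,n^{-p},\qquad p=(1+\nu)\beta+\frac{1+3\nu}2 .$$

*If $\mathcal K=\mathcal K_\beta(R)$ and $\mathcal W=\mathcal H$, then no algorithm with $n$ calls has error at most $LR^{1+\nu}n^{-p}/C$.*

For $\nu=1$ the rate is $LR^2n^{-2\beta-2}$. For example, a smooth convex functional on $L^2(\mathbb S^{d-1})$ whose minimizer satisfies the source condition of [1] can be minimized at the rate $n^{-4sr-2}$.

The proof bounds $F(x)-F(x^\circ)$ for every $x^\circ\in\mathcal K\cap\mathcal W$, whether or not $x^\circ$ is a minimizer. This identifies the optimal truncation level.

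**Corollary 1.** *Let $\mathcal K=\mathcal K_\beta(R)$, $\mathcal W=\mathcal H$ and*

$$\theta=1+\frac{1+3\nu}{2(1+\nu)\beta}.$$

*The rate of Theorem 2 is attained using only points of $\mathcal H_M$, function values and projected gradients $P_M\nabla F$, where $M=\lceil n^\theta\rceil$. It cannot be attained with outputs in $\mathcal H_M$ if $M=o(n^\theta)$.*

Parts (b) and (c) of Proposition 1 give two further consequences.

- On an $\ell_1$ ball of any dimension, the errors are $\mathcal O(GR/n)$ for Lipschitz objectives and $\mathcal O(LR^2/n^3)$ for smooth ones. Thus no logarithmic factors are needed in these two rates, which answers a question raised in [13].
- Balls of Sobolev spaces $W_q^\tau([0,1]^D)$ that embed compactly in $L^2$ have entropy numbers $\mathcal O(m^{-\tau/D})$ [4]. For $\tau\ne D/2$, both upper bounds therefore hold with $\beta=\tau/D$. This includes $q<2$, where linear approximation gives a smaller exponent.

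## 4 Related Work

Stochastic gradient descent on growing subspaces was analyzed for least squares by Zhang and Simon [18] and by Bai and Shi [1]. Later work treats general losses on spheres [2] and mirror descent along a Schauder basis [3]. These papers design cheap iterations for statistical problems. We determine the number of oracle calls needed over the whole class of convex objectives.

The closest results are those of Bullins, Guzmán, Martínez-Rubio and Molina [6] and of Loginov et al. [13]. Section 5.2.1 of [6] obtains polynomial improvements over $n^{-1/2}$ on Sobolev balls with $\beta\le1/2$. The paper [13] combines Steiner points with an accelerated level method and obtains $n^{-3}$, up to logarithms, on $\ell_1$ balls. To our knowledge, the optimal rates for $\beta>1/2$ and the characterization at all noise levels in Theorem 1 are new.

Our proofs draw on several known ideas.

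- Querying a centroid goes back to Levin and Newman; see [15]. Its use with log-concave priors appears in [9].
- Exponential weights with a quadratic surrogate, analyzed under a Bernstein condition, underlie MetaGrad [8, 11]. Those regret bounds do not give rates faster than $n^{-1}$.
- The treatment of constraints in Algorithm 1 is due to Cutkosky [7]. The move in Algorithm 2 is Lan's accelerated level step [12].
- The prior in Proposition 1(c), and its control through local widths and entropy, follow Mourtada's analysis of the Wills functional [14].
- The lower bounds use Assouad's method and the local smoothing of Guzmán and Nemirovski [10]. Random offsets are used against randomized algorithms in [19].

## 5 Conclusions

Regularity of the minimizer improves the minimax rate of general convex optimization without any saturation threshold. With exact gradients and polynomial decay, the optimal bounds are the classical dimension-free bounds with the radius $R$ replaced by the approximation error $Rn^{-\beta}$.

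Our results count oracle calls. The algorithms compute means of log-concave densities, so they need far more arithmetic and memory than T-SGD. They also assume that the problem parameters are known. We do not know whether the same rates are possible with memory linear in the truncation level, or whether Proposition 1(c) holds at $\beta=1/2$.

## Appendix A. Some Preliminary Results

### A.1 The Centroid Recursion

**Lemma 2.** *For $y\ge0$ and $w\in\mathbb R$,*

$$\psi(y+w)\ge\tfrac12\min\{y,1\}+\psi'(y)\,w-\frac{w^2}{\max\{1,y\}} .$$

*Proof.* We have $\psi(y)\ge\frac12\min\{y,1\}$ for $y\ge0$. Since $\psi'$ is $1$-Lipschitz, the Taylor remainder is at most $w^2/2$. This settles the case $y\le2$.

For $y>2$ we have $\psi'(y)=0$ and

$$\tfrac12-\psi(y+w)\le2(1-y-w)_+\le2(|w|-y/2)_+\le w^2/y .$$

The last step uses $(|w|-b)_+\le w^2/(4b)$ for $b>0$. ∎

**Lemma 3.** *There is an absolute constant $c_0\in(0,1)$ such that $\mathbb E\,e^{c_0\psi(U)}\le1$ for every real log-concave random variable $U$ with mean zero.*

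*Proof.* Put $\mu=\mathbb E|U|$. By Borell's lemma [5], there is an absolute constant $A\ge1$ such that $\mathbb EU^2\le A^2\mu^2$. Set $\mu_0=128A^2$ and $c_0=1/(8A^2\mu_0)$.

Suppose first that $\mu\le\mu_0$. Since $\mathbb EU=0$, Jensen's inequality gives

$$\mathbb E\psi(U)=-\mathbb E\operatorname{Hub}(|U|)\le-\operatorname{Hub}(\mu)\le-\frac{\mu^2}{2\mu_0}.$$

We also have $|\psi(U)|\le2|U|$, and $e^y\le1+y+y^2$ for $y\le1$. Therefore

$$\mathbb Ee^{c_0\psi(U)}\le1-\frac{c_0\mu^2}{2\mu_0}+4c_0^2A^2\mu^2=1 .$$

Suppose now that $\mu>\mu_0$. The negative part of $U$ has mean $\mu/2$. The Paley–Zygmund inequality gives

$$\mathbb P(U\le-\mu/4)\ge p_0:=\frac1{16A^2}.$$

On this event $\psi(U)\le-\mu_0/4$, and elsewhere $\psi(U)\le1/2$. Since $c_0\mu_0/4\le1$,

$$\mathbb Ee^{c_0\psi(U)}\le(1-p_0)e^{c_0/2}+p_0e^{-c_0\mu_0/4}\le1+c_0-\frac{p_0c_0\mu_0}8=1 .\qquad∎$$

*Proof of Lemma 1.* Under $\pi_{t-1}$, the variable $\langle h_t,z_t-v\rangle$ has mean zero. It is log-concave, possibly degenerate, because it is an affine image of a log-concave vector. By Lemma 3, every normalizing constant in (2.1) is at most one. Multiplying these constants gives

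$$\int e^{c_0\Psi}\,d\pi_0\le1,\qquad\text{where }\Psi(v)=\sum_{t\le T}\psi(\langle h_t,z_t-v\rangle).$$

The claim follows from the Donsker–Varadhan inequality

$$\int c_0\Psi\,d\rho\le\mathrm{KL}(\rho\|\pi_0)+\log\int e^{c_0\Psi}d\pi_0 .\qquad∎$$

### A.2 Proof of Proposition 1

All three sets are compact and lie in the ball of radius $R$. Fix $m$, $M$ and $x\in\mathcal K$. Put $\delta=Rm^{-\beta-1/2}$ and $u=P_Mx$.

**(a)** Let $\Lambda=2\beta+1$ and $\tau_j^2=R^2\min\{j,m\}^{-\Lambda}$, so that $\tau_j\ge\delta$. Take $\pi=\mathcal N(0,\operatorname{diag}(\tau_j^2))$ and $\rho=\mathcal N(u,\delta^2I)$. Then

$$\mathrm{KL}(\rho\|\pi)\le\sum_{j\le m}\log\frac{\tau_j}\delta+\frac12\sum_j\frac{u[j]^2}{\tau_j^2}.$$

The first sum equals $\frac\Lambda2\log(m^m/m!)$, which is at most $\Lambda m/2$.

By (1.1), $\sum_{j\ge i}u[j]^2\le R^2i^{-2\beta}$. Summation by parts gives

$$\sum_j\frac{u[j]^2}{\tau_j^2}=\frac1{R^2}\sum_{i=1}^m\big(i^\Lambda-(i-1)^\Lambda\big)\sum_{j\ge i}u[j]^2\le\sum_{i=1}^m\Lambda\, i^{\Lambda-1-2\beta}=\Lambda m .$$

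Hence $\mathrm{KL}(\rho\|\pi)\le\Lambda m$.

**(b)** Let $\pi$ have independent centered Laplace coordinates of variance $\delta^2$, and let $\rho$ be its translate by $u$. With $y_j=\sqrt2\,|u[j]|/\delta$,

$$\mathrm{KL}(\rho\|\pi)=\sum_j(y_j+e^{-y_j}-1)\le\sum_j\min\{y_j,y_j^2\}\le\sum_jy_j^q\le2\,(R/\delta)^q=2m .$$

**(c)** Let $\varphi$ be the density of $\mathcal N(0,\delta^2I)$ on $\mathcal H_M$, and let $Z$ be a standard Gaussian vector. For a bounded set $E\subset\mathcal H_M$, define

$$\mathcal V(E)=\int\sup_{y\in E}\varphi(v-y)\,dv=\mathbb E\exp\sup_{y\in E}\Big(\frac{\langle y,Z\rangle}\delta-\frac{\|y\|^2}{2\delta^2}\Big),\qquad w(E)=\mathbb E\sup_{y\in E}\langle y,Z\rangle .$$

We use two standard inequalities:

$$\log\mathcal V(E)\le\frac{w(E)}\delta,\qquad w(E)\le C\int_0^{\operatorname{diam}E}\sqrt{\log N(E,t)}\,dt .$$

The first is the McMullen–Vitale inequality [17]. The second is Dudley's bound, where $N(E,t)$ is the number of balls of radius $t$ needed to cover $E$. By hypothesis, every $E\subset P_M\mathcal K$ satisfies $\log N(E,t)\le C(R/t)^{1/\beta}$ for $t\le2R$.

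If $E$ is compact and convex, the density $\pi(v)=\sup_{y\in E}\varphi(v-y)/\mathcal V(E)$ is log-concave, because $\operatorname{dist}(v,E)^2$ is convex. It dominates $\varphi(\cdot-y)/\mathcal V(E)$ for each $y\in E$. Thus $\rho=\mathcal N(u,\delta^2I)$ satisfies

$$\mathrm{KL}(\rho\|\pi)\le\log\mathcal V(E)+\frac{\operatorname{dist}(u,E)^2}{2\delta^2}. \tag{A.1}$$

Put $r_m=Rm^{-\beta}=\delta\sqrt m$.

*Case $\beta>1/2$.* Take $E=P_M\mathcal K$. It is a union of at most $e^m$ pieces of diameter at most $2r_m$. Each piece has Gaussian width at most

$$C\int_0^{2r_m}(R/t)^{1/(2\beta)}dt\le Cr_m\sqrt m=Cm\delta .$$

Since $\mathcal V$ is subadditive over unions, $\log\mathcal V(E)\le m+Cm$. Also $\operatorname{dist}(u,E)=0$.

*Case $\beta<1/2$.* Let $S\subset P_M\mathcal K$ be an $r_m$-net with $|S|\le e^m$, and take $E=\operatorname{conv}S$. Then $\operatorname{dist}(u,E)^2\le m\delta^2$, and

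$$w(E)=w(S)\le Cr_m\sqrt m+C\int_{r_m}^{2R}(R/t)^{1/(2\beta)}dt\le Cm\delta .$$

In both cases, the right-hand side of (A.1) is at most a constant depending on $\beta$ times $m$. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Proposition 2

Let $u=P_Mx^*$, and let $\rho$ be the measure associated with $x^*$ in Definition 1. Write $\mathbb E_t$ for expectation given the first $t-1$ calls. Define

$$D_t=\langle\mathbb E_tg_t,x_t-x^*\rangle,\qquad \xi_t=\langle g_t,x_t-x^*\rangle-D_t,\qquad \zeta_t(v)=\langle\tilde g_t,u-v\rangle .$$

Convexity gives $D_t\ge F(x_t)-F(x^*)\ge0$.

**Removing the constraint.** The vector $\tilde g_t$ either equals $g_t$ or is obtained by deleting its component along $\mathbf n_t$. Hence $\|\tilde g_t\|\le\|g_t\|$.

The projection property gives $\langle\mathbf n_t,z_t-x^*\rangle\ge\|z_t-x_t\|$. Therefore

$$\langle\tilde g_t,z_t-x^*\rangle-\langle g_t,x_t-x^*\rangle\ge\|z_t-x_t\|\,\max\{\langle g_t,\mathbf n_t\rangle,0\}\ge0 .$$

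Since $\|x^*-u\|\le b_M$, it follows that

$$\langle\tilde g_t,z_t-v\rangle\ge D_t+\xi_t+\zeta_t(v)-b_M\|g_t\| . \tag{B.1}$$

**Estimating one step.** Given $g_t$, the variable $\zeta_t$ has mean zero and variance at most $\delta^2\|g_t\|^2$ under $\rho$. Averaged over both $g_t$ and $v$, the sum $\xi_t+\zeta_t$ thus has mean zero and second moment at most $BD_t^\kappa+G^2\delta^2$.

Put $\bar D_t=\min\{D_t,a\}$. Because $\kappa\le1$,

$$\frac{D_t^\kappa}{\max\{1,D_t/a\}}\le\bar D_t^\kappa .$$Apply Lemma 2 with $y=D_t/a$ and $w=(\xi_t+\zeta_t)/a$. Since $\psi$ is nondecreasing and $2$-Lipschitz, (B.1) yields

$$\mathbb E_t\int\psi(\langle h_t,z_t-v\rangle)\,d\rho(v)\ge\frac{\bar D_t}{2a}-\frac{B\bar D_t^\kappa+G^2\delta^2}{a^2}-\frac{2Gb_M}a .$$

**Summing the steps.** Let $\mathcal E=\mathbb E\bar D_J\le a$. By Lemma 1, the expectations of the left-hand sides sum to at most $n\eta$. Jensen's inequality then gives

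$$\mathcal E\le2a\eta+\frac{2B\mathcal E^\kappa+2G^2\delta^2}a+4Gb_M .$$

By the definition of $\varepsilon$, we have $B\eta\le\varepsilon^{2-\kappa}$, $G^2\delta^2\eta\le\varepsilon^2$ and $Gb_M\le\varepsilon$. Substituting $a=4\varepsilon/\eta$, we obtain

$$\mathcal E\le8\varepsilon+\tfrac12\varepsilon^{1-\kappa}\mathcal E^\kappa+\tfrac12\varepsilon+4\varepsilon\le13\varepsilon+\tfrac12\mathcal E .$$

Thus $\mathcal E\le26\varepsilon$. Since $a\ge104\varepsilon$, Markov's inequality gives

$$\mathbb P(D_J>104\varepsilon)\le\mathbb P(\bar D_J\ge104\varepsilon)\le\tfrac14 .\qquad∎$$

### B.2 The Upper Bound in Theorem 1

For $N>0$, put

$$\alpha_1(N)=\frac{GRN^{-\beta}}{\sqrt n},\qquad \alpha_2(N)=\Big(\frac{BN}n\Big)^{1/(2-\kappa)} . \tag{B.2}$$

If $B>0$, these functions meet at a unique point $N_*$, where both equal $S_n$. If $B=0$, set $N_*=\infty$.

Averaged projected SGD, started at $\Pi_{\mathcal W}0$, has expected error at most $GR/\sqrt n$ [15]. By Markov's inequality, this proves the bound when $N_*\le1$ or $n<26\Lambda/c_0$.

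In the remaining case, take

$$m=\min\big\{\lceil N_*\rceil,\ \lfloor c_0n/(26\Lambda)\rfloor\big\},$$

and choose $M$ with $Gb_M\le\alpha_1(m)$. Apply Proposition 2 with $k=\Lambda m$ and $\delta=Rm^{-\beta-1/2}$. The error is at most $C(\alpha_1(m)+\alpha_2(m))$. Finally,

$$\alpha_1(m)\le S_n+CGRn^{-\beta-1/2},\qquad \alpha_2(m)\le2S_n,\qquad S_n\le GR/\sqrt n .\qquad∎$$

### B.3 The Upper Bound in Theorem 2

Fix any $x^\circ\in\mathcal K\cap\mathcal W$. Write $l_y(v)=F(y)+\langle\nabla F(y),v-y\rangle$. Convexity and Assumption 3 give

$$l_y(v)\le F(v)\le l_y(v)+L\|v-y\|^{1+\nu},\qquad v,y\in\mathcal W. \tag{B.3}$$

**Initialization.** The point $y=\Pi_{\mathcal W}0$ has norm at most $R$. The initial point $x$ satisfies $l_y(x)\le l_y(x^\circ)$ and $\|x-y\|\le2R$. Hence $F(x)\le F(x^\circ)+\ell_1$.

**Moves.** Consider a move from $x$ to $x^+$ in stage $m$. Since $z^+\in\mathcal W$ and projections are nonexpansive,

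$$\|x^+-y\|=\tfrac1m\|z^+-\Pi_{\mathcal W}z\|\le3\delta_m/m .$$

Using (B.3) and $z^+\in Q$, we get

$$F(x^+)\le\Big(1-\frac1m\Big)F(x)+\frac{F(x)-2\ell_m}m+\frac{\ell_m}m=F(x)-\frac{\ell_m}m . \tag{B.4}$$

In particular, $F(x)$ never increases.

**Stages.** We show by induction that $F(x)-F(x^\circ)\le2\ell_m$ at the end of stage $m$. At the start of that stage, the gap is at most $2^{p+1}\ell_m$.

Suppose that the claim fails. Then the gap exceeds $2\ell_m$ throughout the stage. Hence $x^\circ\in Q$ in every round, and all $T_m$ rounds are performed. By (B.4), at most $2^{p+1}m$ of them are moves.

In a cut, let $\mathbf n=(z-z^+)/\|z-z^+\|$. The projection property gives

$$\langle\mathbf n,z-x^\circ\rangle\ge\|z-z^+\|>3\delta_m .$$

Since $b_M\le\delta_m$, it follows that $\langle h,z-P_Mx^\circ\rangle\ge1$.

Let $\rho$ be the measure associated with $x^\circ$. Under $\rho$, the variable $\langle h,P_Mx^\circ-v\rangle$ has mean zero and variance at most $1/4$. Lemma 2 therefore gives

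$$\int\psi(\langle h,z-v\rangle)\,d\rho(v)\ge\tfrac12-\tfrac14=\tfrac14 .$$

By Lemma 1, there are at most $4\Lambda m/c_0$ cuts. Moves and cuts together number fewer than $T_m$, a contradiction.

**Counting calls.** Each round uses at most two calls, so stage $m$ is complete after at most $Cm$ calls in total. For $n\ge C$, the last completed stage has $m\ge n/(2C)$, and the gap is at most $2\ell_m$. For smaller $n$, the bound from the initialization suffices. ∎

### B.4 Proof of Corollary 1

Run Algorithm 2 with feasible set $\mathcal H_M$ and comparator $P_Mx^*\in\mathcal K_\beta(R)$. The prior of a stage $m\le n$ can be placed on the space of dimension $\lceil m^{1+1/(2\beta)}\rceil\le M$. All gradients then enter only through their projections onto $\mathcal H_M$.

Since $\nabla F(x^*)=0$ and $(1+\nu)\beta\theta=p$,

$$F(P_Mx^*)-F(x^*)\le L(RM^{-\beta})^{1+\nu}\le LR^{1+\nu}n^{-p}.$$

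For necessity, take

$$F(x)=\frac L{2(1+\nu)}\big|x[M+1]-R(M+1)^{-\beta}\big|^{1+\nu}.$$

This instance is admissible. Every point of $\mathcal H_M$ has error at least $\frac14LR^{1+\nu}(M+1)^{-(1+\nu)\beta}$. ∎

## Appendix C. Proofs of the Lower Bounds

The only property of $\mathcal K_\beta(R)$ that we use is that it contains the cubes

$$\mathcal C_N=\Big\{x\in\mathcal H_N:\ \max_j|x[j]|\le RN^{-\beta-1/2}\Big\}.$$

The ellipsoid $\{\sum_jj^{2\beta}x[j]^2\le R^2\}$ also contains these cubes, so the lower bounds hold on that smaller class too.

### C.1 Exact Gradients

**The instance.** Set

$$N=48n,\qquad h=\tfrac12RN^{-\beta-1/2},\qquad \gamma=h/N,\qquad \tau=\gamma/4 .$$

Draw pairs $(\chi_j,i_j)$, $1\le j\le N$, independently and uniformly from $\{\pm1\}\times\{1,\dots,N\}$. Define

$$f(x)=\max\Big\{-2h,\ \max_{j\le N}\big(\chi_jx[j]-i_j\gamma\big)\Big\},\qquad \tilde f(x)=\min_y\Big\{f(y)+\frac{\|x-y\|^2}{2\tau}\Big\}.$$

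The function $f$ is convex and $1$-Lipschitz. Its Moreau envelope $\tilde f$ therefore has the following standard properties:

- it is convex, and $f-\tau/2\le\tilde f\le f$;
- its gradient is bounded by $1$ and is $(1/\tau)$-Lipschitz;
- the minimizing $y$ lies within distance $\tau$ of $x$.

Both functions attain their minimum $-2h$ at $x^*=-2h\sum_j\chi_je_j\in\mathcal C_N$.

**Simulating a call.** Fix the internal randomness of the algorithm. To *test* a triple $(j,\chi,i)$ means to ask whether $(\chi_j,i_j)=(\chi,i)$.

Given a query $x$, test the triples in decreasing order of the value $\chi x[j]-i\gamma$, with a fixed rule for ties, until the first positive answer. Let $v$ be the value of that triple. Then test all remaining triples with value greater than $v-\gamma$. There are at most $2N$ of these, at most one for each pair $(j,\chi)$.

An untested affine term has value at most $v-\gamma$ at $x$. It is therefore dominated by the top term on the ball of radius $\gamma/2$ around $x$. The answers determine $f$ on this ball, and hence they determine $\tilde f(x)$ and $\nabla\tilde f(x)$.

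**Counting tests.** Call an index *identified* once it has received a positive answer. Call a test *new* if its triple has not been tested before and its index is not yet identified. The answers to all other tests are already known.

Given the past answers, the pairs of the unidentified indices are independent and uniform on their untested candidates. So a new test is positive with conditional probability at least $1/(2N)$. Each call thus makes at most $2N$ new tests in expectation up to its first positive answer, and at most $2N$ afterwards. The total number $T$ of new tests satisfies $\mathbb ET\le4Nn$.

Call an index *exposed* if it is identified or has received at least $N/2$ new tests. At most $2T/N$ indices receive that many new tests. A new test on an index with fewer than $N/2$ earlier new tests is positive with conditional probability at most $1/N$. The expected number of exposed indices is therefore at most $3\,\mathbb ET/N\le12n$. With probability at least $1/2$, at least $24n$ indices remain unexposed.

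**The error.** The output $\hat x$ is determined by the answers. An unexposed index retains at least $N/2$ candidates of each sign. Conditionally on the answers, it satisfies $\chi_j\hat x[j]\ge0$ with probability at least $1/4$, independently of the other indices.

If this occurs for some $j$, then $f(\hat x)\ge-h$. Consequently,

$$\mathbb P\big(\tilde f(\hat x)-\tilde f(x^*)\ge h/2\big)\ge\tfrac12\big(1-(3/4)^{24}\big)>\tfrac14 .$$

Averaging over the internal randomness shows that the same bound holds on some fixed instance.

The function $F=G\tilde f$ satisfies Assumption 2 for every $B\ge0$. This gives the lower bound $GRn^{-\beta-1/2}/C$.

The function $F=\frac12L\tau^\nu\tilde f$ satisfies Assumption 3, because $\min\{2,t\}\le2t^\nu$ for $t\ge0$. This gives the lower bound

$$\tfrac14L\tau^\nu h=\tfrac14L(4N)^{-\nu}h^{1+\nu}\ge LR^{1+\nu}n^{-p}/C ,$$

which completes the proof of Theorem 2. ∎

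### C.2 Stochastic Gradients

It remains to prove the second term of $\Phi_n$ when $B>0$.

**The instance.** Fix an integer $N\ge1$. With the notation of (B.2), set

$$\sigma=\frac G{\sqrt{2N}},\qquad \lambda=\frac\sigma{4\sqrt n},\qquad \Delta=\frac{\min\{\alpha_1(N),\alpha_2(N)\}}{64},\qquad h=\frac\Delta{N\lambda}.$$

Then $h\le RN^{-\beta-1/2}$. For $\chi\in\{\pm1\}^N$, let

$$F_\chi(x)=\lambda\sum_{j\le N}\big|x[j]-\chi_jh\big|,\qquad x^*=h\sum_{j\le N}\chi_je_j\in\mathcal C_N .$$

For $j\le N$, the oracle returns

$$g_x[j]=\begin{cases}\lambda\operatorname{sign}(x[j]),&|x[j]|\ge h,\\ -\lambda\chi_j+\sigma Z_j,&|x[j]|<h,\end{cases}$$

where the $Z_j$ are fresh independent standard normal variables. The other coordinates are zero.

**Admissibility.** The mean of $g_x$ is a subgradient of $F_\chi$, and $\mathbb E\|g_x\|^2\le N(\lambda^2+\sigma^2)\le G^2$. Moreover, $D:=\langle\mathbb Eg_x,x-x^*\rangle=F_\chi(x)$.

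Every noisy coordinate satisfies $|x[j]-\chi_jh|\le2h$. Hence

$$\operatorname{Var}\langle g_x,x-x^*\rangle\le\sigma^2\min\Big\{4Nh^2,\frac{2hD}\lambda\Big\}=\frac{64n\Delta^2}N\min\Big\{1,\frac D{2\Delta}\Big\}\le\frac{64n\Delta^{2-\kappa}}ND^\kappa\le BD^\kappa .$$

So Assumption 2 holds.

**The error.** Flipping one sign $\chi_j$ changes the law of each reply by at most $2\lambda^2/\sigma^2=1/(8n)$ in KL divergence. By the chain rule and Pinsker's inequality, the two laws of the whole transcript are within total variation distance $1/4$.

Draw $\chi$ uniformly. Let $V$ count the indices $j\le N$ with $\operatorname{sign}(\hat x[j])\ne\chi_j$, where $\operatorname{sign}(0)=1$. Each index is counted with probability at least $3/8$, so $\mathbb EV\ge3N/8$. Since $V\le N$, we have $\mathbb P(V>N/8)\ge2/7$. As $F_\chi(\hat x)\ge\lambda hV$, some instance has error greater than $\Delta/8$ with probability greater than $1/4$.

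Finally, choose $N=\lceil N_*\rceil$, so that $\alpha_2(N)\ge\alpha_1(N)$. If $N_*\le1$, then $\alpha_1(N)=GR/\sqrt n$. Otherwise $N\le2N_*$, and $\alpha_1(N)\ge2^{-\beta}S_n$. This gives the lower bound $\min\{GR/\sqrt n,S_n\}/C$. Together with Appendix C.1, it completes the proof of Theorem 1. ∎
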